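# THE PRICE OF HIERARCHY IN THE STRUCTURAL ENTROPY SPECTRUM: A FOURTH-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The structural entropy spectrum $\mathrm{SE}(k)$ is the shortest two-level code length for the $k$-step transitions of a Markov chain. Its optimal partitions are computed one lag at a time and then read as the levels of a hierarchy. Does a nested sequence of comparable quality always exist? We determine the worst-case loss up to an absolute constant. Let $L=\log_2(1/\pi_{\min})$, where $\pi_{\min}$ is the least stationary probability. Every reversible chain with nonnegative eigenvalues has one nested sequence of partitions within a factor $O(L^{1/4})$ of $\mathrm{SE}(k)$ at all lags. For arbitrary irreducible chains, directed or periodic, the same holds with $\mathrm{SE}(k)+\log_2k$ in place of $\mathrm{SE}(k)$. Both bounds are sharp. We construct lazy reversible chains on $n$ states, with $L\asymp\log n$, on which two lags already force a loss of order $(\log n)^{1/4}$, even for encoding trees of unlimited depth. Without the $\log_2k$ allowance, parity raises the worst case over all chains to $\Theta(L)$. The fourth-root law also holds for the map equation.

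## 1 INTRODUCTION

A multiscale clustering method returns a partition for each timescale. A hierarchical model needs more: each slow module must be a union of fast ones. Anonymous (2027) optimizes structural entropy on the $k$-step operator $P^k$ and interprets the resulting *partition path* as such a hierarchy. That reading is supported there by an argument for nearly uncoupled chains and by a planted example. In both, the hierarchy is part of the input. What if nothing is planted? How much code length must be given up to make the path nested?

For the standard metric clustering objectives, nestedness costs only a constant factor (Dasgupta and Long, 2005; Lin et al., 2010). The $k$-step objective differs because it sees only the endpoints of a transition. A boundary that the walk crosses and quickly recrosses is expensive at short lags and cheap at long ones, relative to a boundary crossed rarely but for good. Two lags can therefore disagree about where to cut.

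There are three ways to settle a disagreement. Suppose that the two lags have ratio $r$ and their optimal code lengths have ratio $\rho$.

- Keeping the early partition at the late lag loses a factor $r/\rho$.
- Smoothing the late partition and cutting the early one along it loses $\rho/\sqrt r$.
- Rounding the late partition to unions of early modules loses $L/\rho$.

Since $(r/\rho)(\rho/\sqrt r)^2(L/\rho)=L$, one of these losses is at most $L^{1/4}$. We prove that this heuristic gives the right order for all lags at once. Our contributions:

**(1) A hierarchy for every chain.** One nested path is within $O(L^{1/4})$ of the spectrum, with an allowance of $\log_2k$ bits for general chains. No metastability or scale separation is assumed (Theorem 1).

**(2) A matching obstruction.** On an explicit family, every encoding tree loses a factor $\Omega(L^{1/4})$. With other parameters it loses $\Omega(\log n)$ bits at one of two fixed lags (Theorem 2).

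**(3) Other regimes.** For reversible chains with nonnegative eigenvalues, a spectrum growing no faster than $\sqrt k$ guarantees a loss polylogarithmic in $L$ (Corollary 1). Negative eigenvalues can make the loss linear in $L$ (Proposition 2).

**(4) Beyond SE.** The upper and lower bounds transfer to the map equation (Corollary 2).

## 2 RELATED WORK

**Structural entropy.** The objective and its encoding trees are due to Li and Pan (2016). The spectrum and the partition path are due to Anonymous (2027), whose coarsening argument uses the regime of Simon and Ando (1961).

**Clustering across Markov time.** Markov stability (Delvenne et al., 2010) and the map equation (Rosvall and Bergstrom, 2008; Schaub et al., 2012) also produce a partition per time. Such sequences are known not to be nested in general, and Schindler and Barahona (2023) measure their conflicts with persistent homology. Murphy and Polk (2021) relate diffusion time to hierarchy under a data model. We know of no earlier bound on the loss from imposing nestedness across the operators $P^k$.

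**Price of hierarchy.** The notion comes from metric clustering, where the data stay fixed and the number of clusters varies. Arutyunova and Röglin (2022) found the exact constants for radius and diameter. Choosing geometrically spaced levels and rounding each to its predecessor is the method of Dasgupta and Long (2005) and Lin et al. (2010). We use it as one of our three moves.

**Smoothing.** Thresholding a diffused indicator is standard in Cheeger-type arguments. Moving a map by its $K$-step displacement to gain a factor $\sqrt K$ in its one-step displacement is the trade expressed by Markov cotype two (Ball, 1992; Mendel and Naor, 2013), recently established for $\ell_1$ (OpenAI, 2026). Lemma 3 is a relative of these results, proved directly. It outputs sets, controls all lags at once, and localizes to prescribed regions. Lemma 2 uses the correlated rounding of Kleinberg and Tardos (2002).

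## 3 THE PRICE OF HIERARCHY

### 3.1 SETUP

Let $P$ be irreducible on a set $\Omega$ of $n\ge2$ states, with stationary distribution $\pi$ and stationary trajectory $(X_t)_{t\in\mathbb Z}$. Logarithms are to base 2, and $\|\cdot\|_1$ is the $L^1(\pi)$ norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Put $\ell(x)=\log(1/\pi(x))$ and $L=\max_x\ell(x)\ge1$.

A module $a$ of a partition $\mathcal C$ has volume $V_a=\pi(a)$, code length $w_a=\log(1/V_a)$ and exit flow $g_a(k)=\Pr[X_0\in a,\,X_k\notin a]$. Write $w_{\mathcal C}(x)=w_a$ for $x\in a$. The entropy of a state given its module is $h(\mathcal C)=\mathbb E(\ell-w_{\mathcal C})$. The objective and spectrum of Anonymous (2027) are
$$H_2(k;\mathcal C)=h(\mathcal C)+\sum_aw_ag_a(k),\qquad \mathrm{SE}(k)=\min_{\mathcal C}H_2(k;\mathcal C).$$

Equivalently, $H_2(k;\mathcal C)=\mathbb E\log(V/\pi(X_0))$, where $V$ is the volume of the module containing both $X_0$ and $X_k$, and $V=1$ if there is none. Hence
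$$\max\{h,b_k\}\le H_2\le h+b_k,\qquad b_k(\mathcal C)=\mathbb E[\ell(X_0);\ \mathcal C\text{ separates }X_0,X_k].\tag{1}$$

**Definition 1 (hierarchy, price).** *A* hierarchy *is a sequence of partitions $\mathcal N(1),\mathcal N(2),\dots$, each refining the next. The* price of hierarchy *$\mathrm{PoH}(P)$ is the infimum of the $\rho$ for which some hierarchy satisfies $H_2(k;\mathcal N(k))\le\rho\,\mathrm{SE}(k)$ for all $k\ge1$.*

An *encoding tree* $T$ is a family of pairwise nested or disjoint sets that includes $\Omega$ and all singletons. Its code length is $H_T(k)=\mathbb E\log(V/\pi(X_0))$, where $V$ is now the volume of the smallest member containing $X_0$ and $X_k$. The modules of a hierarchy generate a tree with $H_T(k)\le H_2(k;\mathcal N(k))$ for all $k$. Lower bounds for trees therefore apply to hierarchies.

### 3.2 THREE OPERATIONS ON PARTITIONS

A set $S$ *separates* two states if it contains exactly one of them. Let
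$$\partial_k(S)=\Pr[S\text{ separates }X_0,X_k]=\|P^k\mathbf 1_S-\mathbf 1_S\|_1=2g_S(k).$$
Stationarity gives $\partial_t\le\partial_s+\partial_{|t-s|}$. By iterating this, or by averaging it over $s$, any nonnegative combination $G(t)$ of such quantities satisfies
$$G(t)\le\lceil t/k\rceil\max_{s\le k}G(s),\qquad \max_{t\le k}G(t)\le\frac3k\sum_{s=1}^kG(s).\tag{2}$$

Choose a heaviest state of each module as its *representative*, and let $U(\mathcal C)$ be the set of all other states.

**Lemma 1 (rounding and elementary bounds).** *For every $\mathcal C$ and $k$:*

*(a) $\sum_ag_a(k)\le2H_2(k;\mathcal C)$.*

*(b) $\mathbb E|\ell(X_0)-\ell(X_k)|\le2\,\mathrm{SE}(k)$.*

*(c) $\pi(U(\mathcal C))\le h(\mathcal C)$.*

*(d) If $\mathcal C'$ is obtained by relabelling a set of mass $\varepsilon$, then $H_2(k;\mathcal C')\le2H_2(k;\mathcal C)+5L\varepsilon$.*

All proofs for this section are in Appendix A.

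A partition may be good at lag $k$ only because the walk leaves a module and returns on schedule. To exclude this, define the *sustained spectrum*
$$\mathrm{SE}^\uparrow(k)=\min_{\mathcal C}\max_{1\le s\le k}H_2(s;\mathcal C).$$

**Lemma 2 (removing the phase).** *Every chain satisfies $\mathrm{SE}^\uparrow(k)\lesssim\mathrm{SE}(k)+\log k$. If $P$ is reversible with nonnegative eigenvalues, then $\mathrm{SE}^\uparrow=\mathrm{SE}$.*

We use a regularized version and two derived quantities:
$$c(k)=k\min_{s\le k}\frac{\mathrm{SE}^\uparrow(s)}s,\qquad\tau(k)=\frac k{c(k)},\qquad\mu(k)=\frac{c(k)^2}k.$$
By (2), $\frac12\mathrm{SE}^\uparrow\le c\le\mathrm{SE}^\uparrow$, so $c$ is positive and bounded. Both $c$ and $\tau$ are nondecreasing. We have $c=\mu\tau$ and $k=c\tau$. The quantity $\mu$ rises where $c$ grows faster than $\sqrt k$.

**Lemma 3 (smoothing).** *Let $\mathcal C$ attain $\mathrm{SE}^\uparrow(K)$, and let $W_a$ be the least power of two that is at least $1+w_a$. Let $U_1,U_2,\dots$ be finitely many sets of states. There are disjoint sets $B_a$, $a\in\mathcal C$, with $\sum_aW_a\pi(B_a\triangle a)\lesssim c(K)$, such that*
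$$\sigma_k(U)=\sum_aW_a\Pr\big[B_a\text{ separates }X_0,X_k\ \text{ and }\ \{X_0,X_k\}\cap U\ne\emptyset\big]$$
*satisfies, for all $k\ge1$ and all $p$,*
$$\sigma_k(\Omega)\lesssim\sqrt{k\mu(K)}+\frac k{\tau(K)},\qquad\sigma_k(U_p)\lesssim p\sqrt{\frac{L\,\pi(U_p)\,k}{\tau(K)}}+\frac k{\tau(K)}.$$

The second estimate makes it possible to combine many lags. A late boundary adds cost only where it passes through an early module, and Lemma 1(c) confines this to a set of small mass.

### 3.3 MAIN THEOREM: THE FOURTH-ROOT LAW

A *run* is a finite or infinite sequence of adjacent integer intervals $I_i=[k_i,k_{i+1})$, $i=1,2,\dots$, with two properties. Each interval has $k_{i+1}\le32Lk_i$, and $\tau$ at least doubles between the left endpoints of successive intervals. Write $c_i,\tau_i,\mu_i$ for the values at $k_i$, and put $m=\lceil4\log(2L)\rceil$.

**Proposition 1 (nesting along a run).** *For every run there are partitions $\mathcal N_1,\mathcal N_2,\dots$, each refining the next, with $h(\mathcal N_i)\lesssim c_i$ and, for all $k\in I_i$,*
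$$\frac{H_2(k;\mathcal N_i)}{c(k)}\lesssim m^3+\frac{\tau(k)}{\tau_i}+\sum_{j\ge i}(1+j-i)\sqrt{\frac{\min\{\mu_j,\ L\mu_i\tau_i/\tau_j\}}{\mu(k)}}.\tag{3}$$
*The sum is over the intervals of the run.*

**Theorem 1 (every chain has a hierarchy).** *There is an absolute constant $C$ such that every finite irreducible chain has a hierarchy with*
$$H_2(k;\mathcal N(k))\le C\,L^{1/4}\big(\mathrm{SE}(k)+\log k\big)\qquad\text{for all }k\ge1.$$
*If $P$ is reversible with nonnegative eigenvalues, then $\mathrm{PoH}(P)\le C\,L^{1/4}$.*

The second statement covers lazy reversible chains and reversible continuous-time chains observed at any fixed stride. The proof divides the lags into runs by a stopping rule, applies Proposition 1 to each run, and joins the runs by rounding.

**Corollary 1 (diffusive growth).** *Let $P$ be reversible with nonnegative eigenvalues. If $\mathrm{SE}(k')\le A\sqrt{k'/k}\;\mathrm{SE}(k)$ whenever $k\le k'$, then $\mathrm{PoH}(P)\lesssim A\log^3(2L)$.*

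## 4 SHARPNESS

### 4.1 A PLANTED CONFLICT BETWEEN TWO LAGS

**Construction.** Fix integers $R\ge R_0$ and $\Lambda\ge R^4$, where $R_0$ is a large absolute constant. Take a simple cubic graph on $v=2^\Lambda$ vertices in which every set $S$ of at most $v/2$ vertices has at least $\eta|S|$ outgoing edges. Such graphs exist for all large even $v$, with an absolute $\eta>0$ (Bollobás, 1988).

- Replace each vertex by a triangle of three *ports*, one per incident edge. Ports have weight $M=12R^3$, and triangle edges have conductance $\gamma=1/R$.
- Replace each original edge by a *corridor* joining its two ports. This is a path of $N=R^2$ edges of conductance 1, whose inner states have weight 4.

The walk crosses an edge with probability equal to its conductance divided by the weight of the current state. Otherwise it stays put. The chain is lazy and reversible, with $\pi$ proportional to the weights. The total weight $Z$ lies between $36R^3v$ and $42R^3v$, so $L\asymp\log n\asymp\Lambda$.

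**Theorem 2 (no tree serves both lags).** *For this chain and $K=R^4$,*
$$\mathrm{SE}(1)\lesssim\Lambda/R^4,\qquad\mathrm{SE}(K)+\log K\lesssim\Lambda/R,$$
*whereas every encoding tree satisfies $H_T(1)\gtrsim\Lambda/R^3$ or $H_T(K)\gtrsim\Lambda$.*

(Proof in Appendix B.) At lag 1 the cheap cuts are in the triangles. By lag $K$ the triangles have partly mixed while few walks have traversed a corridor, so the cheap cuts are in the corridors. Expansion forces a tree to make many cuts of one kind or the other.

**Result.** Taking $\Lambda=R^4$ shows that both bounds of Theorem 1 are sharp. In particular, for large $L$,
$$\sup\big\{\mathrm{PoH}(P):\ P\text{ lazy and reversible},\ \pi_{\min}\ge2^{-L}\big\}\asymp L^{1/4}.$$

Now fix a large $R$ and let $\Lambda\to\infty$. Every hierarchy then exceeds the spectrum by $\Omega(\log n)$ bits at one of two fixed lags. The null baseline of Anonymous (2027) does not depend on the partition chosen for $P$, so the same number of bits is lost from the calibrated effect.

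### 4.2 A CONTROL: PARITY

The case study of Anonymous (2027) finds parity classes among the optimal modules at lag 2. Parity is also why the term $\log k$ cannot be deleted from Theorem 1.

**Proposition 2 (unrestricted chains).** *Every irreducible chain has $\mathrm{PoH}(P)\le4L$. For every even $n\ge8$, some symmetric aperiodic chain on $n$ states has $\mathrm{PoH}(P)\ge L/5$.*

*Proof.* Use singletons at every lag, at cost at most $L\Pr[X_0\ne X_k]$. Let $\mathcal C$ be optimal at lag $k$. Two distinct states are either separated by $\mathcal C$ or include a state of $U(\mathcal C)$. Lemma 1(a,c) therefore gives $\Pr[X_0\ne X_k]\le4\,\mathrm{SE}(k)$.

For the lower bound, pair up the states. Move to the partner with probability $1-L^{-2}$, and otherwise to a uniform state, where $L=\log n$. The pairs give $\mathrm{SE}(1)\le2$, and the singletons give $\mathrm{SE}(2)\le2/L$. If at least half the states lie in non-singleton modules of $\mathcal N(2)$, its cost is at least $\frac12$. Otherwise at least half the states are singletons of $\mathcal N(1)$, whose cost is then at least $(1-L^{-2})L/2$. □

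### 4.3 BEYOND STRUCTURAL ENTROPY

With $g_a=g_a(k)$ and $q=\sum_ag_a$, the two-level map equation on the $k$-step flow is
$$\mathrm{Map}(k;\mathcal C)=q\log q-2\sum_ag_a\log g_a+\mathbb E\ell+\sum_a(g_a+V_a)\log(g_a+V_a).$$

**Corollary 2 (map equation).** *Every irreducible chain has a hierarchy with*
$$\mathrm{Map}(k;\mathcal N(k))\lesssim L^{1/4}\big(\min_{\mathcal C}\mathrm{Map}(k;\mathcal C)+\log(2k)\big)\qquad\text{for all }k.$$
*The order $L^{1/4}$ is optimal.*

*Proof.* Put $r_a=g_a/V_a\in[0,1]$. Expanding the logarithms gives
$$\mathrm{Map}-H_2=q\log q+\sum_aV_a\big[(1+r_a)\log(1+r_a)-2r_a\log r_a\big],$$
which has absolute value at most 4. Apply Theorem 1, and Theorem 2 with $\Lambda=R^4$. □

## 5 LIMITATIONS

(i) The constants are not optimized and $L^{1/4}$ grows slowly, so the results do not predict the loss on small chains. (ii) The hierarchy is built from optimal partitions, and we do not address the cost of finding them. (iii) We do not know whether the term $\log k$ is needed for lazy non-reversible chains. (iv) Theorem 1 applies to teleported chains, but Theorem 2 uses no teleportation. A fixed teleport rate adds order $\log n$ bits to the cost of every fine partition and would mask the ratio. (v) The lower bound uses two state weights. We have not determined the exact order for uniform $\pi$.

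## REPRODUCIBILITY STATEMENT

No claim depends on a computation. The proofs use three outside results: the existence of cubic expanders, correlated rounding, and the Hardy–Littlewood maximal inequality. Each is stated where it is used.

## AI USE STATEMENT

An AI system formulated the question, found the proofs and wrote this paper. The proofs have not been machine-checked or independently refereed.

## REFERENCES

Anonymous. Timescale identification from k-step transition operators: the structural entropy spectrum. Submitted to ICLR, 2027.

A. Arutyunova and H. Röglin. The price of hierarchical clustering. arXiv:2205.01417, 2022.

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2:137–172, 1992.

B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 9:241–244, 1988.

S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70:555–569, 2005.

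J.-C. Delvenne, S. N. Yaliraki, and M. Barahona. Stability of graph communities across time scales. *PNAS*, 107:12755–12760, 2010.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49:616–639, 2002.

A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Trans. Inf. Theory*, 62:3290–3339, 2016.

G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39:3633–3669, 2010.

M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1:163–199, 2013.

J. M. Murphy and S. L. Polk. A multiscale environment for learning by diffusion. arXiv:2102.00500, 2021.

OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

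M. Rosvall and C. T. Bergstrom. Maps of random walks on complex networks reveal community structure. *PNAS*, 105:1118–1123, 2008.

M. T. Schaub, R. Lambiotte, and M. Barahona. Encoding dynamics for multiscale community detection: Markov time sweeping for the map equation. *Phys. Rev. E*, 86:026112, 2012.

J. Schindler and M. Barahona. Analysing multiscale clusterings with persistent homology. arXiv:2305.04281, 2023.

H. A. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 29:111–138, 1961.

## A DEFERRED PROOFS: THE UPPER BOUND

**Proof of Lemma 1.** (a) At most one module has $w_a<1$. Its outflow equals its inflow, which is at most the total outflow of the other modules.

(b) The code length $\log(V/\pi(x))$ of a transition from $x$ to $y$ is at least $(\ell(x)-\ell(y))_+$, because $V\ge\max\{\pi(x),\pi(y)\}$. Moreover, $\ell(X_0)-\ell(X_k)$ has mean zero.

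(c) A non-representative $x\in a$ has $V_a/\pi(x)\ge2$.

(d) Let $Y$ equal $X_0$ on the relabelled set and a dummy symbol elsewhere. Its entropy is at most $\varepsilon L+\varepsilon\log e\le3L\varepsilon$. The new label and $Y$ determine the old label, so $h(\mathcal C')\le h(\mathcal C)+3L\varepsilon$. Also $b_k(\mathcal C')\le b_k(\mathcal C)+2L\varepsilon$. Apply (1). □

**Proof of Lemma 2.** For a reversible chain with nonnegative eigenvalues, $g_a(k)=\langle\mathbf 1_a,(I-P^k)\mathbf 1_a\rangle_\pi$ is nondecreasing in $k$. This proves the second claim.

The first claim is trivial for $k=1$. Let $k\ge2$, let $\mathcal C$ attain $\mathrm{SE}(k)$, and put $g_a=g_a(k)$. For $0\le s<k$ define $A_{a,s}=\{P^s\mathbf 1_a>\frac12\}$. For each $s$ these sets are disjoint, and $\pi(A_{a,s})\le2V_a$.

By the Markov property, $\mathbf 1_{A_{a,s}}(X_0)$ is a minimum-error predictor of $\mathbf 1_a(X_s)$ from $(X_t)_{t\le0}$. The competing predictor $\mathbf 1_a(X_{s-k})$ errs with probability $2g_a$. Hence
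$$\Pr[\mathbf 1_{A_{a,s}}(X_0)\ne\mathbf 1_a(X_s)]\le2g_a.\tag{4}$$

Let $F_x(a)=\frac1k\#\{s:x\in A_{a,s}\}$. Give the remaining probability to an extra label $*$ with $w_*=0$. For $1\le t\le k$ and $s'=(s+t)\bmod k$, consecutive terms of the list
$$\mathbf 1_{A_{a,s}}(X_t),\quad\mathbf 1_a(X_{s+t}),\quad\mathbf 1_a(X_{s'}),\quad\mathbf 1_{A_{a,s'}}(X_0)$$
differ with probability at most $2g_a$. Averaging over $s$ gives
$$\mathbb E\sum_aw_a|F_{X_0}(a)-F_{X_t}(a)|\le6\,\mathrm{SE}(k).\tag{5}$$

Put $e(x,a)=\ell(x)+1-w_a$, which is nonnegative whenever $F_x(a)>0$. By (4), $\pi(A_{a,s})\ge V_a-2g_a$. Summing over all labels, including $*$, we get
$$\mathbb E\sum_aF_{X_0}(a)\,e(X_0,a)\le h(\mathcal C)+1+2\sum_{a\in\mathcal C}w_ag_a\le2\,\mathrm{SE}(k)+1.\tag{6}$$

Correlated rounding (Kleinberg and Tardos, 2002) gives a random labelling in which each $x$ has label distribution $F_x$, and any $x,y$ receive different labels with probability at most $2\sum_a(F_x(a)-F_y(a))_+$. Let $\mathcal C'$ be the resulting partition.

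The module labelled $a\ne*$ has volume at most $2kV_a$. So a state with any label $a$ contributes at most $e(x,a)+\log k$ to $h(\mathcal C')$ per unit mass. Furthermore,
$$\ell(x)\sum_a(F_x(a)-F_y(a))_+\le\sum_aw_a|F_x(a)-F_y(a)|+\sum_aF_x(a)\,e(x,a).$$
By (5) and (6), the expectation of $h(\mathcal C')+\frac1k\sum_{t=1}^kb_t(\mathcal C')$ is $O(\mathrm{SE}(k)+\log k)$. Fix a labelling that does at least this well, and apply (1) and (2). □

**Proof of Lemma 3.** Put $f_a=\frac1K\sum_{s=0}^{K-1}P^s\mathbf 1_a$. Then $\sum_af_a=1$ and $Pf_a-f_a=(P^K\mathbf 1_a-\mathbf 1_a)/K$. Since $W_a\le2(1+w_a)\le4L$, Lemma 1(a) gives
$$\sum_aW_a\|f_a-\mathbf 1_a\|_1\lesssim c(K),\qquad\sum_aW_a\|Pf_a-f_a\|_1\lesssim1/\tau(K).\tag{7}$$

*(i) Crossing an interval.* For any function $f$ and level $u$, let $F=(f-u)_+$. Jensen's inequality gives $PF-F\ge-|Pf-f|$. As $PF-F$ has mean zero, $\|PF-F\|_1\le2\|Pf-f\|_1$. Since $P$ contracts $L^1(\pi)$,
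$$\Pr[f(X_0)\le u,\ f(X_k)\ge u+\delta]\le\frac{\|P^kF-F\|_1}\delta\le\frac{2k\|Pf-f\|_1}\delta.\tag{8}$$
Applying this to $-f$ bounds downward crossings.

*(ii) Choosing a threshold.* For $U\subseteq\Omega$ define a measure on the line by
$$\nu_U(J)=\sum_aW_a\,\pi\{x\in U:\ f_a(x)\in J\cap(0.5,0.8)\}.$$
By (7), $\nu_\Omega$ has mass $O(c(K))$. At each state at most one $f_a$ exceeds $\frac12$, so $\nu_U$ has mass at most $4L\pi(U)$. Omitting empty sets $U_p$, the measure
$$\nu=\frac{\nu_\Omega}{c(K)}+\sum_p\frac{\nu_{U_p}}{p^2L\,\pi(U_p)}$$
therefore has mass $O(1)$.

The Hardy–Littlewood inequality says that $\{\theta:\sup_{\delta>0}\nu([\theta-\delta,\theta+\delta])/\delta>t\}$ has length $O(\nu(\mathbb R)/t)$. So some $\theta\in(0.6,0.7)$ satisfies $\nu([\theta-\delta,\theta+\delta])\lesssim\delta$ for every $\delta>0$. Set $B_a=\{f_a>\theta\}$. These sets are disjoint, and (7) bounds $\sum_aW_a\pi(B_a\triangle a)$.

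*(iii) Counting separations.* Suppose that $B_a$ separates $X_0$ and $X_k$. Either both values of $f_a$ lie within $\delta$ of $\theta$, or the pair crosses $[\theta-\delta,\theta]$ or $[\theta,\theta+\delta]$. By (7) and (8), for $0<\delta\le0.1$,
$$\sigma_k(U)\lesssim\nu_U([\theta-\delta,\theta+\delta])+\frac k{\delta\,\tau(K)}.$$
The first term is $O(\delta c(K))$ for $U=\Omega$ and $O(\delta p^2L\pi(U_p))$ for $U=U_p$. Both claims follow from $\inf_{0<\delta\le0.1}(\alpha\delta+\beta/\delta)\lesssim\sqrt{\alpha\beta}+\beta$. □

**Proof of Proposition 1.** We construct partitions $\mathcal D_1,\mathcal D_2,\dots$ in order. At stage $j$, let $\mathcal C_j$ attain $\mathrm{SE}^\uparrow(k_j)$. Apply Lemma 3 with $K=k_j$ and $U_p=U(\mathcal D_{j-p})$ for $p<j$, obtaining sets $B_a$ and a function $\sigma^{(j)}_k$.

Put $\lambda_j=w_{\mathcal D_{j-m}}$ if $j>m$, and $\lambda_j=\ell$ otherwise. In both cases $0\le\lambda_j\le\ell$. For a number $\xi_j\in[2,4]$ chosen below, let $\mathcal D_j$ consist of the sets
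$$B_a'=B_a\cap\{\lambda_j\le\xi_jW_a\}$$
and one residual module. This trimming removes states whose code length is much larger than that of their module.

*(i) Entropy.* We show that $h(\mathcal D_j)\lesssim c_j$ for any $\xi_j$. Consider the contribution per unit mass of a state $x\in a$, where $a\in\mathcal C_j$.

- If $x\in B_a'$, it is at most $\log(\pi(B_a)/\pi(x))\le\ell(x)-w_a+2\pi(B_a\setminus a)/V_a$.
- If $x\notin B_a$, it is at most $\ell(x)\le(\ell(x)-w_a)+W_a$.
- If $x\in B_a\setminus B_a'$, then $\ell(x)\ge2w_a$, so it is at most $2(\ell(x)-w_a)$.

Summing gives $h(\mathcal D_j)\le2h(\mathcal C_j)+2\sum_aW_a\pi(B_a\triangle a)\lesssim c_j$. The constant does not depend on earlier stages.

*(ii) Choosing $\xi_j$.* Let $J_j$ be the union of the intervals $I_i$ with $j-m<i\le j$. By (i) and Lemma 1(b), for $K\ge\min J_j$ and $s\le K$,
$$\mathbb E(\ell-\lambda_j)\lesssim c(K),\qquad\mathbb E|\lambda_j(X_0)-\lambda_j(X_s)|\lesssim c(K).\tag{9}$$

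Define $\psi_s(\xi)=\sum_{r\ge0}2^r\partial_s(\{\lambda_j\le\xi2^r\})$. Its average over $\xi\in[2,4]$ is at most $\frac12\mathbb E|\lambda_j(X_0)-\lambda_j(X_s)|$. There are $O(m^2)$ powers of two $K$ in $[\min J_j,\,2\max J_j]$. Summing over these, some $\xi_j$ satisfies
$$\sum_K\frac1{Kc(K)}\sum_{s=1}^K\psi_s(\xi_j)\lesssim m^2.$$
By (2) and $c(2k)\le2c(k)$,
$$\psi_k(\xi_j)\lesssim m^2c(k)\qquad\text{for all }k\in J_j.\tag{10}$$

*(iii) Nesting.* Let $\mathcal N_i$ be the common refinement of all $\mathcal D_j$ with $j\ge i$. These partitions are nested, and $h(\mathcal N_i)\le h(\mathcal D_i)\lesssim c_i$.

Fix $k\in I_i$. Let $E_j$ be the event that $j$ is the least index $\ge i$ for which $\mathcal D_j$ separates $X_0,X_k$. Then $b_k(\mathcal N_i)=\sum_{j\ge i}\mathbb E[\ell(X_0);E_j]$.

On $E_j$, some $B_a'$ from stage $j$ separates the two states. If $j>i$, they are also distinct states of one module of $\mathcal D_i$, so one of them lies in $U(\mathcal D_i)$. Put $s_i=\sigma_k^{(i)}(\Omega)$, and $s_j=\sigma_k^{(j)}(U(\mathcal D_i))$ for $j>i$. Lemma 1(c) gives $\pi(U(\mathcal D_i))\lesssim c_i=\mu_i\tau_i$. Since $\sigma_k(U)\le\sigma_k(\Omega)$, both estimates of Lemma 3 apply, and
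$$\frac{s_j}{c(k)}\lesssim(1+j-i)\sqrt{\frac{\min\{\mu_j,\ L\mu_i\tau_i/\tau_j\}}{\mu(k)}}+\frac{\tau(k)}{\tau_j}.\tag{11}$$

*(iv) Near indices, $j<i+m$.* Here $k\in J_j$. On $E_j$, one of the two states has $\lambda_j\le4W_a$, so
$$\ell(X_0)\le4W_a+|\lambda_j(X_0)-\lambda_j(X_k)|+(\ell-\lambda_j)(X_0).$$
Also, either $B_a$ or $\{\lambda_j\le\xi_jW_a\}$ separates the pair. By (9) and (10),
$$\mathbb E[\ell(X_0);E_j]\lesssim s_j+\psi_k(\xi_j)+c(k)\lesssim s_j+m^2c(k).$$
Sum over these at most $m$ indices, using (11) and $\sum_{j\ge i}1/\tau_j\le2/\tau_i$. The total is at most a constant times $c(k)$ times the right side of (3).

*(v) Far indices, $j\ge i+m$.* On $E_j$ the two states share a module of $\mathcal D_{j-m}$, so $\lambda_j(X_0)=\lambda_j(X_k)$. Thus $B_a$ itself separates them, and $\mathbb E[\ell(X_0);E_j]\le Ls_j$.

We have $c_i\le c(k)$ and $\tau(k)\le\tau_{i+1}\le2^{1-(j-i)}\tau_j$. Hence (11) gives $s_j\lesssim(j-i)\,2^{-(j-i)/2}\sqrt L\,c(k)$. The far indices contribute $O(L^{3/2}m2^{-m/2})\,c(k)=O(c(k))$ in total. Now (1) proves (3). □

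**Proof of Theorem 1.** By Lemma 2 it suffices to achieve $H_2(k;\mathcal N(k))\lesssim R\,c(k)$, where $R=2L^{1/4}\ge2$.

*(i) The stopping rule.* Set $k_1=1$. Let $k_{i+1}$ be the least $k>k_i$ at which one of the following holds:
$$\text{(E)}\ \ c(k)\ge R^3c_i,\qquad\text{(D)}\ \ \mu(k)\le\mu_i/2,\qquad\text{(T)}\ \ \tau(k)\ge R\tau_i.$$
Such a $k$ exists because $\tau\to\infty$. Give the step the first of these types that applies. None of the conditions holds on $I_i=[k_i,k_{i+1})$, so there
$$\tau(k)<R\tau_i,\qquad\mu(k)>\mu_i/2,\qquad k<R^4k_i.\tag{12}$$
In particular, $k_{i+1}\le32Lk_i$.

A step of type (D) at least halves $\mu$, and so at least doubles $\tau=c/\mu$. A step of type (T) multiplies $\tau$ by at least $R$. As (E) fails, it multiplies $\mu=c/\tau$ by at most $R^2$. Cutting the sequence at every step of type (E) therefore divides the intervals into runs.

*(ii) Within a run.* Suppose that $a$ steps of type (T) and $d$ steps of type (D) lead from $i$ to $j$. Then
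$$\min\Big\{\frac{\mu_j}{\mu_i},\ \frac{L\tau_i}{\tau_j}\Big\}\le2^{-d}\min\{R^{2a},R^{4-a}\}\le4R^2\,2^{-(j-i)}.$$
The last step uses $R^{2a}$ for $a\le1$ and $R^{4-a}$ for $a\ge2$. Together with (12), this makes the right side of (3) $O(m^3+R)=O(R)$. So the $e$-th run has nested partitions $\mathcal N^e(k)$ of cost $O(Rc(k))$.

*(iii) Joining the runs.* For a finite run $e$, let $\mathcal T_e$ be its last partition, and let $c^e$ be the value of $c$ at the left endpoint of its last interval. Let $r_e$ map each state to its representative in $\mathcal T_e$. Put $\rho_0=\mathrm{id}$ and $\rho_e=r_e\circ\rho_{e-1}$.

For $k$ in run $e$, define $\mathcal N(k)$ by giving $x$ the label that $\rho_{e-1}(x)$ has in $\mathcal N^e(k)$. These partitions are nested within each run. The last partition of run $e$ consists of the fibres of $\rho_e$, so it refines every partition of run $e+1$. Hence $\mathcal N$ is a hierarchy.

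The map $\rho_{e-1}$ fixes every state outside $\bigcup_{e'<e}U(\mathcal T_{e'})$. By Lemma 1(c) and Proposition 1, this set has mass $O(\sum_{e'<e}c^{e'})$. Condition (E) gives $c^{e'+1}\ge R^3c^{e'}$ and $c(k)\ge R^3c^{e-1}$, so the mass is $O(c(k)/R^3)$. Lemma 1(d) now gives
$$H_2(k;\mathcal N(k))\lesssim Rc(k)+Lc(k)/R^3\lesssim Rc(k).\qquad\square$$

**Proof of Corollary 1.** Since $(1-\lambda^k)/k$ is nonincreasing in $k$ for $\lambda\in[0,1]$, here $c=\mathrm{SE}$. The hypothesis says that $\mu(k')\le A^2\mu(k)$ for $k\le k'$. By Theorem 1 we may assume $A^2\le L$.

Set $k_1=1$, and let $k_{i+1}$ be the first lag with $\tau\ge2\tau_i$. On $I_i$ we have $k=\mu(k)\tau(k)^2\le4A^2k_i$ and $\mu(k)\ge\mu_i/2$. The intervals thus form a single run. The sum in (3) is at most
$$\sum_{p\ge0}(1+p)\sqrt{2\min\{A^2,L2^{-p}\}}\lesssim Am^2.\qquad\square$$

## B DEFERRED PROOFS: THE LOWER BOUND

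**Proof of Theorem 2.** Inner products and norms in this proof are those of $L^2(Z\pi)$. For a port $p$, let $\varphi_p$ equal 1 at $p$, decrease linearly to 0 along its corridor, and vanish elsewhere.

*(i) Lag 1.* Make each corridor, with its two ports, a module. Inner states have total stationary mass at most $1/(6R)$, so $h\le2+(\log N)/(6R)\le3$. Only triangle edges are cut, with probability $6\gamma v/Z\lesssim R^{-4}$. Hence $\mathrm{SE}(1)\lesssim1+\Lambda/R^4\lesssim\Lambda/R^4$.

*(ii) Lag $K$.* Assign the interior of each corridor to one of its two end triangles. This gives one module $a_u$ per vertex $u$, and again $h\lesssim1$. Let $f_u$ be the sum of $\varphi_p$ over the three ports of $u$. Then
$$\langle f_u,(I-P)f_u\rangle=3/N,\qquad\|f_u-\mathbf 1_{a_u}\|^2\le12N.$$
The operator $I-P^K$ is positive semidefinite and is bounded by both $I$ and $K(I-P)$. Therefore
$$Z\,g_{a_u}(K)=\langle\mathbf 1_{a_u},(I-P^K)\mathbf 1_{a_u}\rangle\le6K/N+24N=30R^2.$$
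The total exit flow is at most $1/R$, so $\mathrm{SE}(K)\lesssim\Lambda/R$. Also $\log K=4\log R\lesssim\Lambda/R$.

*(iii) Flow within a triangle at lag $K$.* Let $p\ne p'$ be ports of one triangle. The function $(I-P)\varphi_p$ equals $(2\gamma+1/N)/M$ at $p$, equals $-\gamma/M$ at the other two ports of the triangle, and equals $-1/(NM)$ at the far end of the corridor. It vanishes elsewhere. Since $1/N\le\gamma$,
$$\langle\varphi_{p'},\varphi_p\rangle=0,\qquad\langle\varphi_{p'},(I-P)\varphi_p\rangle=-\gamma,\qquad\|(I-P)\varphi_p\|^2\le12\gamma^2/M.$$

For $\lambda\in[0,1]$ we have $0\le\lambda^K-1+K(1-\lambda)\le K^2(1-\lambda)^2/2$. The spectral theorem and Cauchy–Schwarz give
$$\langle\varphi_{p'},P^K\varphi_p\rangle\ge K\gamma-6K^2\gamma^2/M=R^3/2.$$
Since $\|\varphi_p-\mathbf 1_p\|^2\le4N$ and $\|\mathbf 1_p\|^2=M$, replacing both functions by indicators changes the left side by $O(R^{5/2})$. For $R\ge R_0$ this gives
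$$\Pr[X_0=p',\,X_K=p]\ge\frac{R^3}{4Z}\ge\frac1{168\,v}.\tag{13}$$

*(iv) An arbitrary tree.* Every state has mass at most $1/v$. So the maximal members of $T$ with volume at most $v^{-1/2}$ form a partition $\mathcal D$. If $\mathcal D$ separates two states, their smallest common member has volume greater than $v^{-1/2}$. Such a transition costs at least $\Lambda/2$ bits in $T$.

If $\mathcal D$ splits at least $\eta v/12$ triangles, then (13) gives $H_T(K)\gtrsim\Lambda$.

Otherwise, colour each vertex of the cubic graph by the module of one of its ports. A module holds at most $v^{-1/2}Z/M\le4\sqrt v\le v/2$ ports. By expansion, at least $\eta v/2$ edges join different colours. At most $\eta v/4$ of them touch a split triangle. So at least $\eta v/4$ corridors have their two ends in different modules, and each contains an edge of conductance 1 that $\mathcal D$ cuts. Hence
$$H_T(1)\ge\frac\Lambda2\cdot\frac{\eta v}{4Z}\gtrsim\frac\Lambda{R^3}.\qquad\square$$
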